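# Multi-Agent Stochastic Bandits Amplify Even Static Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for cooperative bandits with corrupted rewards, in which each of $L$ agents can pull only a subset of the $K$ arms. Ghaffari, Wang, Zuo and Hajiesmaili state a regret bound with corruption term $O((L/L_{\min})C)$, where every arm is available to at least $L_{\min}$ agents. They leave lower bounds open. We show that the factor $L/L_{\min}$ is necessary, even when it is polynomially large in $K$, $L$ and the horizon. This holds for noiseless rewards, unlimited communication, a known budget $C$, and a *static* adversary, which fixes a few agents' views of the arms before play and never observes an action. For constant gaps, the bound matches a simple algorithm. For small gaps, static corruption is amplified by $L^{\Omega(1)}$ even when $L/L_{\min}=2$. Consequently, no algorithm has regret $\tilde O((L/L_{\min})C+K/\Delta_{\min})$ on all instances.

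## 1 Introduction

In cooperative multi-agent multi-armed bandits (`MA2B`), agents share observations so that the group explores each arm once, rather than once per agent. In the heterogeneous version, each agent has its own arm-set, as when regional operators of a recommender system sell overlapping catalogues. Sharing also carries a risk. If one operator's ratings are distorted, every operator who relies on them may be misled.

Ghaffari et al. [9] formalize this problem. For their algorithm `DRAA`, they state that with probability $1-\delta$ the regret is

$$O\Big(\frac{L}{L_{\min}}C+\log\Big(\frac{KL\log T}{\delta}\Big)\log T\,\frac{K}{\Delta_{\min}}\Big). \tag{1}$$

With a common arm-set, the coefficient of $C$ can be made constant [11]. It is therefore natural to ask whether $L/L_{\min}$ can be removed. One would expect so at least for the mildest corruption, a fixed bias in a few agents' feedback. Such a bias cannot react to the learners, who can choose their informants at random and repeat any suspicious measurement. We show that the factor cannot be removed even then.

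**Technique challenge overview.** A few corrupted agents can conceal many good arms if each such arm has only one honest user. The difficulty is that random exploration always discovers some of these arms, and a static adversary cannot suppress the discoveries. They reveal who is corrupted, which leads the learners to the remaining good arms. We bury the true discoveries among false ones, and we design the arm-sets so that one discovery is of little help in making another.

### 1.1 Contributions

**Instance design (Section 3).** We construct arm-sets of polynomial size as a product of two layers. A coding layer stops a group of agents from concentrating its search. A convex-geometric layer stops it from exploiting a discovery.

**Theoretical analyses (Section 4).** Theorem 1 gives regret $\Omega((L/L_{\min})(C+K+L))$ under static corruption. Theorem 2 gives polynomial amplification at $L/L_{\min}=2$, which rules out (1) for every algorithm. Theorem 3 shows that the coefficient $L/L_{\min}$ is attainable when the gaps are constant.

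### 1.2 Related Work

**`MAB` with corruption.** Lykouris et al. [15] introduced the model. Gupta et al. [10] obtained an additive term $O(KC)$, and observed that corruption at a fixed rate costs a single agent only $\tilde O(C)$. Additive $O(C)$ bounds are now known [11, 20]. Fixed errors are known to be amplified in misspecified *linear* bandits [8, 13]. There the cause is extrapolation between arms, which our model does not have.

**Corruption in the `MA2B` setting.** Heterogeneous arm-sets were introduced by Yang et al. [19]. For a common arm-set, Liu et al. [14] prove that an additive corruption term is unavoidable, and Hu and Chen [11] attain $O(C)$. Amplification is known for particular methods: Zuo et al. [21] attack cooperative UCB algorithms, and Shi [18] analyzes protocols that replicate raw samples. To our knowledge, the best published corruption term in a lower bound for all algorithms in the model of [9] is $\Omega(C)$. Awerbuch et al. [3] study a related search problem with dishonest peers and restricted access.

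**Extremal constructions.** Many arms whose users lie in one small set, apart from one user each, form the pattern behind the matching contractors of Assadi et al. [2]. Our outer layer uses coordinate projections indexed by a code, in the spirit of [2] and of Nisan–Wigderson designs [17]. Our inner layer uses convexity, in the spirit of Behrend [5] and Alon, Moitra and Sudakov [1]. The analysis is a truncated second-moment argument, a standard method for detection problems [16].

## 2 Problem Setting

**`MA2B` model.** We use the model of [9]. Agent $\ell$ has a known arm-set $\mathcal K_\ell\subseteq[K]$. Arm $k$ is available to $L_k$ agents, and $L_{\min}=\min_kL_k$. Its rewards are i.i.d. in $[0,1]$ with mean $\mu_k$. The local gaps are $\Delta_{k,\ell}=\max_{k'\in\mathcal K_\ell}\mu_{k'}-\mu_k$. Ties are allowed, and $\Delta_{\min}$ is the smallest nonzero gap. In our instances it is also the smallest nonzero difference between any two means.

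**Corruption mechanism.** In round $t$, rewards $r^t_{k,\ell}$ are drawn and the adversary replaces them by $\tilde r^t_{k,\ell}\in[0,1]$. Each agent then pulls an arm $k^t_\ell$ and sees its corrupted reward. The adversary has budget $C$ if always

$$\sum_{\ell}\sum_{t\le T}\max_{k\in\mathcal K_\ell}|\tilde r^t_{k,\ell}-r^t_{k,\ell}|\le C.$$

We call the corruption *static* if $\tilde r^t_{k,\ell}=\psi_{k,\ell}(r^t_{k,\ell})$ for maps $\psi_{k,\ell}$ fixed before play.

**Multi-agent communication.** Our lower bounds allow a randomized central controller that sees all observations and knows $C$, $T$ and $\Delta_{\min}$.

**Regret objective.** The group regret is $\mathrm{Reg}(T)=\mathbb E\sum_{\ell}\sum_{t\le T}\Delta_{k^t_\ell,\ell}$.

**Binary instances.** In a binary instance, each arm deterministically pays $1$ (it is *good*) or $0$. Each corrupted agent sees an arbitrary fixed bit on each of its arms. A *query algorithm* adaptively reads the bits of agent–arm pairs, one at a time. An agent is *stranded* if it is uncorrupted, has a good arm, and is never queried on a good arm.

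## 3 Constructions

**Main construction idea.** There are three roles. A *victim* has one good arm, its *needle*. All other users of that arm are *hubs*, which are corrupted to see $0$. Finally, a small random set of *fakers* is corrupted to see false needles.

### 3.1 Construction detail

**Parameters.** Let $q$ be a sufficiently large absolute constant divisible by $100$, and set

$$\eta=0.01,\qquad J=\lceil10^6\ln q\rceil,\qquad b=2^J,\qquad Q=b^J,\qquad N=2bQ^2.$$

The growing parameter is an integer $m$, always assumed sufficiently large. Set

$$W=e^{\eta m},\qquad \Gamma=W^{0.001},\qquad s=\lceil W^{1.09}\rceil,\qquad T_0=\lfloor\Gamma^5q^{2m}/s\rfloor,$$

$$D=\Big\lfloor\frac{1.02\,m\ln q}{\ln Q}\Big\rfloor,\qquad S=Q^D,\qquad d=\Big\lfloor\frac D{JN}\Big\rfloor,\qquad \phi=4^{-D}.$$

The factor $\Gamma$ absorbs small losses. Since $\ln Q=J^2\ln 2$, we have

$$q^{1.02m}/Q\le S\le q^{1.02m},\qquad b^{5D}\le\Gamma,\qquad \phi\ge e^{-2\cdot10^{-12}m},\qquad d=\Theta(m). \tag{2}$$

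**Outer layer.** Fix words $w^1,\dots,w^s\in[3]^m$, to be chosen in Lemma 1. A *group* is a pair $g=(i,x)\in[s]\times[q]^m$. An *outer arm* is a matrix $z\in[q]^{m\times3}$. It is available to $(i,x)$ if $z_{j,w^i_j}=x_j$ for all $j$. Each group thus has $q^{2m}$ outer arms, indexed by the $2m$ *free* cells.

The *outer secret* $F$ marks a uniformly random set of $\eta q$ values in each of the $3m$ cells, independently. Let $P(i,x)$ be the set of rows $j$ for which $x_j$ is marked in cell $(j,w^i_j)$.

- The group is *light* if $|P(i,x)|\le0.9999\eta m$.
- It is a *target* if it is not light and, for every $i'\ne i$, the words $w^{i'}$ and $w^i$ agree on at most $0.9999\eta m$ rows of $P(i,x)$.

Let $\pi_g$ be the uniform distribution on the outer arms of $g$ whose free entries are all unmarked.

**Inner layer.** Let $Y\subseteq\{0,\dots,Q-1\}^D$ be a maximal set with pairwise Hamming distances at least $D/J$.

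- The set $\mathcal A$ of *inner agents* consists of the pairs $(y,\zeta)$, where $y\in Y$ and $\zeta$ is a binary string of length at most $D$.
- The set $\mathcal B$ of *inner arms* consists of the triples $\tau=(v,c,\xi)$, with *slope* $v\in\{0,\dots,bQ-1\}^D$, integer $|c|\le ND$, and $\xi\in\{0,1\}^D$.

The arm $(v,c,\xi)$ is available to $(y,\zeta)$ if $\zeta$ is a prefix of $\xi$ and $|\zeta|=\lfloor(c+2\langle v,y\rangle)/N\rfloor$.

An *inner secret* assigns an independent uniform shift in $\{0,\dots,b-1\}$ to each pair consisting of a coordinate $i\in[D]$ and a base-$b$ string of length less than $J$. Let $t<Q$ have base-$b$ digits $t_1,\dots,t_J$, most significant first. Define $u_i(t)$ as the number whose $l$-th digit in base $2b$ is $t_l$ plus the shift of $(i,t_1\dots t_{l-1})$. Then $u_i$ is strictly increasing and less than $(2b)^J=bQ$. Put

$$f(y)=\sum_{i=1}^D\sum_{0\le t<y_i}\big(2u_i(t)+1\big)\in[0,ND),$$

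$$V=\{(y,\zeta):|\zeta|=\lfloor f(y)/N\rfloor\},\qquad H=\{(y,\zeta):|\zeta|\le\lfloor f(y)/N\rfloor-d\}.$$

For $a=(y,\zeta)$, write $u(a)=(u_i(y_i))_{i\le D}$. If $a\in V$, assign it the tangent arm

$$\tau(a)=\big(u(a),\ f(y)-2\langle u(a),y\rangle,\ \zeta0\cdots0\big)\in\mathcal B.$$

Otherwise put $\tau(a)=\bot$.

**The core instance.** The agents are the pairs $(g,a)$ and the arms are the pairs $(z,\tau)$. An arm is available to an agent when it is available in both layers.

> **Procedure 1: Reward generation and corruption**
>
> 1. Draw $F$, and draw an independent inner secret for each target group.
> 2. In each target group $g$, the agents $(g,a)$ with $a\in V$ are victims. Each receives the needle $(z,\tau(a))$, with its own independent $z\sim\pi_g$. The good arms are exactly the needles.
> 3. The hubs are all agents of light groups, and the agents with $a\in H$ in target groups.
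> 4. Each agent independently becomes a faker with probability $\phi$.
> 5. A faker's bits are independent $\mathrm{Bernoulli}(1/T_0)$ variables, whatever the true rewards. A hub that is not a faker sees $0$ on every arm. All other agents see the truth.

**Comparison to matching contractors.** Each layer by itself has the contraction property of [2]. Against an adaptive learner, we also need the needles to be hard to predict. Lemmas 2 and 3(c) supply this property.

## 4 Theoretical Results

Throughout, $c_0$ is an absolute constant and $R$ is any sufficiently large integer.

**Theorem 1 (The factor $L/L_{\min}$ is necessary).** *There are arm-sets and a horizon with*

$$R\le L/L_{\min}\le3R,\qquad K,L,T\le R^{c_0},\qquad K+L\le LT/R^2,$$

*such that the following holds. For every algorithm, some binary instance with static corruption of budget $C=2L_{\min}T$ has*

$$\mathrm{Reg}(T)\ \ge\ \frac{LT}3\ \ge\ \frac19\cdot\frac L{L_{\min}}\,(C+K+L).$$

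Because all parameters are polynomial in $R$, logarithmic factors cannot absorb the loss. When the gaps are small, the loss persists even if every arm is widely shared.

**Theorem 2 (Small gaps).** *There are arm-sets with $L=2L_{\min}$, a horizon, a budget $C$ and a gap $\Delta$, with $K,L,T,1/\Delta\le R^{c_0}$, such that the following holds. For every algorithm, some instance with $\Delta_{\min}=\Delta$ and static corruption of budget $C$ has*

$$\mathrm{Reg}(T)\ \ge\ \frac R{12}\Big(C+\frac{K+L}{\Delta_{\min}}\Big).$$

**Remark 1.** On these instances, (1) with $\delta=1/(LT)$ would give $\mathrm{Reg}(T)=O(C+K\log^2R/\Delta_{\min})$. Hence no algorithm satisfies Theorem 1 of [9] as stated.

One gap in its proof is the following. Once all of an agent's gap estimates equal their floor $2^{-3}$, each of its arms has $r_{\max}-r_k\ge-2^{-7}$. From the third epoch on, `DRAA`'s activation threshold is at most $-2^{-7}$, so the active set is empty. The pull probabilities then sum to less than one, and the analysis does not charge the remaining rounds.

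Both theorems follow from one statement about search.

**Proposition 1.** *There are arm-sets with $L_0$ agents and $K_0$ arms, an integer $T_0\ge R^3$, and a distribution over binary instances, such that:*

- *(a) $K_0,L_0,T_0\le R^{O(1)}$ and $K_0+L_0\le L_0T_0/R^3$.*
- *(b) At most $L_0/R$ agents are corrupted, and each good arm is available to at most one uncorrupted agent.*
- *(c) Every query algorithm making at most $T_0$ queries per agent strands at least $L_0/2$ agents in expectation.*

**Technical challenges.** The proof must exclude two strategies.

- **Concentrating the search.** A group has about $q^{1.02m}$ victims. It can therefore fix about $1.02m$ free cells and still expect needles among the matching arms. If the fixed values are unmarked, its success rate rises by about $W^{1.03}$. The code must dilute the search by more than this. It can have nearly $3^{\eta m}=W^{\ln3}$ words, which is just enough.
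- **Following up a discovery.** One needle reveals the slopes of nearby victims. The random shifts limit the total benefit to a factor $\Gamma$, as long as fewer than $J$ needles are known.

**Proof sketch.** We compare Procedure 1 with a *null experiment* in which only fakers ever see a $1$. Up to powers of $W$, the learners find $q^m$ true needles and $q^{2.02m}$ false ones, so the true discoveries lie within the fluctuations of the false ones. To make this rigorous for adaptive learners, we expand each group's likelihood ratio over subsets of its agents. Terms with fewer than $J$ agents are martingales of small variance. The other terms matter only if the group queries $J$ needles, which is unlikely. Appendix A gives the full proof.

### 4.1 Special cases for gap-free regret and constant gaps

In Theorem 1, each of $C/2$, $\sqrt{KLT}$ and $L$ is at most $LT/R$. This gives a gap-free statement.

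**Corollary 1.** *No algorithm guarantees regret $(KLT)^{o(1)}\big(\sqrt{KLT}+L+C\big)$ on all instances, even for noiseless rewards and static corruption.*

In the other direction, the weighted estimator of [9] attains the coefficient $L/L_{\min}$ if one accepts a larger stochastic term.

**Theorem 3.** *Given $0<\Delta\le\Delta_{\min}$, there is an algorithm that does not know $C$, uses $O(L\log T)$ broadcasts, and against any adaptive adversary has*

$$\mathrm{Reg}(T)\le12\frac L{L_{\min}}C+O\Big(\Big(\frac L{L_{\min}}+\log T\Big)\frac{K\log(KLT)}{\Delta^2}+L\Big).$$

**Regret tightness.** The instances of Theorem 1 have $\Delta_{\min}=1$. On them, Theorems 1 and 3 agree up to a constant in the coefficient of $C$, and up to a logarithm in the coefficient of $K$.

## 5 Conclusion

With heterogeneous arm-sets, a fixed bias in a small fraction of the agents can cost the group polynomially more than its size. For constant gaps, the worst-case coefficient as a function of $L/L_{\min}$ is $\Theta(L/L_{\min})$, for static and adaptive adversaries alike. For small gaps, no function of that ratio is compatible with a stochastic term $\tilde O(K/\Delta_{\min})$.

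Our constant $c_0$ is enormous, so the results are asymptotic. We do not determine the optimal exponent of $L$ under static corruption, which remains open.

## References

[1] N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. STOC 2012.

[2] S. Assadi, A. Bernstein, Z. Langley, L. C. Lau, R. Wang. Streaming and communication complexity of load-balancing via matching contractors. arXiv:2410.16094.

[3] B. Awerbuch, B. Patt-Shamir, D. Peleg, M. Tuttle. Collaboration of untrusting peers with changing interests. EC 2004.

[4] W. Beckner. Inequalities in Fourier analysis. Annals of Mathematics, 1975.

[5] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. PNAS, 1946.

[6] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. Annales de l'Institut Fourier, 1970.

[7] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

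[8] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR 2020.

[9] F. Ghaffari, X. Wang, J. Zuo, M. Hajiesmaili. Multi-agent stochastic bandits robust to adversarial corruptions. arXiv:2411.08167.

[10] A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT 2019.

[11] Z. Hu, C. Chen. A near-optimal, scalable and parallelizable framework for stochastic bandits robust to adversarial corruptions and beyond. NeurIPS 2025.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[13] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML 2020.

[14] J. Liu, S. Li, D. Li. Cooperative stochastic multi-agent multi-armed bandits robust to adversarial corruptions. arXiv:2106.04207.

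[15] T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC 2018.

[16] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[17] N. Nisan, A. Wigderson. Hardness vs randomness. JCSS, 1994.

[18] M. Shi. Communication-corruption coupling and verification in cooperative multi-objective bandits. arXiv:2601.11924.

[19] L. Yang, Y.-Z. J. Chen, M. Hajiesmaili, J. C. S. Lui, D. Towsley. Distributed bandits with heterogeneous agents. INFOCOM 2022.

[20] J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

[21] J. Zuo et al. Adversarial attacks on cooperative multi-agent bandits. arXiv:2311.01698.

## A Proof for Proposition 1 and Theorem 1

### A.1 Key Lemmas

**Lemma 1.** *Each group is light with probability at most $\phi$. If $g$ is a target and $\pi_g(z)>0$, then every other group with access to $z$ is light. The words can be chosen so that the expected fraction of target groups is at least $1/2$.*

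*Proof.* The size $|P(i,x)|$ is $\mathrm{Bin}(m,\eta)$. Hoeffding's inequality and (2) give the first claim.

Let $g=(i,x)$. The marked entries of $z$ are exactly those in the cells $(j,w^i_j)$ with $j\in P(i,x)$. Any other group with access to $z$ has an index $i'\ne i$, so it uses at most $0.9999\eta m$ of these cells. This proves the second claim.

For the third, draw the words independently and uniformly. With probability $1-o(1)$, we have $0.9999\eta m<|P(i,x)|\le1.0001\eta m$. Given $w^i$ and such a set, the number $X$ of agreements with another word is $\mathrm{Bin}(|P(i,x)|,1/3)$. Markov's inequality for $1000^X$ gives

$$\Pr[X>0.9999\eta m]\le334^{1.0001\eta m}\,1000^{-0.9999\eta m}\le W^{-1.095}=o(1/s).$$

So each group is a target with probability $1-o(1)$, and some choice of words works. ∎

Put $\theta=1.02\eta/\ln q$ and $\bar p=q^{0.005}$.

**Lemma 2.** *Fix a group $g$ and a function $\varphi$ on its outer arms, with values in $[0,\Phi]$ and uniform average at most $\mu\le\Phi$. Then*

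$$\Pr_F\Big[\sum_z\pi_g(z)\varphi(z)>\Gamma\mu(\Phi/\mu)^\theta\Big]\le\Gamma^{-\bar p/2}.$$

*Proof.* Let $p=1+\theta$. All norms are taken with respect to probability measures.

**One cell.** For $\varphi:[q]\to[0,\infty)$, let $\mathcal T\varphi$ be its average over the unmarked values, viewed as a function of the marking. Suppose $\|\varphi\|_p=1$, so that $\mathbb E\varphi\le1$ and $\mathcal T\varphi\le2$. Split $\varphi=\varphi_1+\varphi_2$, where $\varphi_1=\varphi\,\mathbf 1\{\varphi\ge q^{0.99}\}$.

Since $q^{0.99\theta}=e^{1.0098\eta}\ge1/(1-\eta)$, we have
$$\mathcal T\varphi_1\le\mathbb E\varphi_1/(1-\eta)\le\mathbb E\varphi_1^p.$$

The inequality $t\le t^p+\theta$ gives $\mathbb E\varphi_2\le\mathbb E\varphi_2^p+\theta$. Bernstein's inequality [7] also holds for sampling without replacement [12, Theorem 4]. Applied to $0.99q$ samples with mean at most $1$ and values in $[0,q^{0.99}]$, it gives
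$$\Pr[\mathcal T\varphi_2>\mathbb E\varphi_2+q^{-0.001}]\le e^{-q^{0.008}/4}.$$

Therefore
$$\|\mathcal T\varphi\|_{\bar p}^{\bar p}\le(1+\theta+q^{-0.001})^{\bar p}+2^{\bar p}e^{-q^{0.008}/4}.$$
For large $q$, this yields $\|\mathcal T\|_{p\to\bar p}\le e^{10^{-6}}$.

**All cells.** For $1\le p\le\bar p$, the $L^p\to L^{\bar p}$ norm of a tensor product of such operators is at most the product of their norms [4, 6]. So $\mathcal T^{\otimes2m}$ has norm at most $\Gamma^{0.2}$. The sum in the lemma equals $\mathcal T^{\otimes2m}\varphi$, and
$$\|\varphi\|_p\le\mu(\Phi/\mu)^{1-1/p}\le\mu(\Phi/\mu)^\theta.$$
Markov's inequality for the $\bar p$-th moment finishes the proof. ∎

**Lemma 3.** *The inner layer has the following properties.*

- *(a) $S/\Gamma\le|\mathcal A|\le\Gamma S$ and $|\mathcal B|\le\Gamma S$. Also $|V|\ge2^{-D-1}|\mathcal A|$ and $|H|\le2^{1-d}|V|$.*
- *(b) For $a\in V$, the arm $\tau(a)$ is available to $a$, and otherwise only to members of $H$.*
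- *(c) For each $A\subseteq\mathcal A$ with $|A|<J$, there are numbers $\omega(a|A)$ with $\sum_{a\in\mathcal A}\omega(a|A)\le\Gamma$ such that, for all $v$,*
$$\Pr\big[u(a)=v\mid (u(a'))_{a'\in A}\big]\le\omega(a|A).$$
*Moreover, $\omega(a|\emptyset)=1/S$.*

*Proof.* (a) A Hamming ball of radius $D/J$ has at most $2^DQ^{D/J}=(2b)^D$ points. Hence $S/(2b)^D\le|Y|\le S$. We have $|\mathcal A|=(2^{D+1}-1)|Y|$ and $|\mathcal B|=(2b)^D(2ND+1)S$, so (2) gives the first bounds. Each $y$ contributes $2^{\lfloor f(y)/N\rfloor}\ge1$ elements to $V$, and at most $2^{1-d}$ times as many to $H$.

(b) Availability to $a=(y,\zeta)$ is immediate, and no other inner agent at $y$ has access. Since each $u_i$ is strictly increasing, every $y'\in Y\setminus\{y\}$ satisfies
$$f(y')-f(y)-2\langle u(a),y'-y\rangle\ge\|y'-y\|_1\ge D/J\ge dN.$$
So any $(y',\zeta')$ with access to $\tau(a)$ has $|\zeta'|\le\lfloor f(y')/N\rfloor-d$.

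(c) The conditioning reveals exactly the shifts used by members of $A$. Let $\omega(a|A)=b^{-n}$, where $n$ is the number of unrevealed shifts used by $a$. Conditionally, $u(a)$ is uniform on $b^n$ values. For $A=\emptyset$ we get $\omega=1/S$, and the sum is bounded by (a).

For nonempty $A$, consider one coordinate. Suppose the longest prefix that a value shares with a member of $A$ has length $l$. Then it uses at least $J-l-1$ unrevealed shifts, and there are at most $Jb^{J-l}$ such values. The sum over this coordinate is at most $J(J+1)b\le b^2$. Hence $\sum_a\omega(a|A)\le2^{D+1}b^{2D}\le\Gamma$. ∎

By Lemmas 1 and 3(b), each needle is available only to its victim and to hubs. **An agent that is not a faker therefore sees $1$ on its own needle, if it has one, and $0$ everywhere else.**

**Lemma 4.** *Run any query algorithm on the core instance, with at most $T_0$ queries per agent. With probability $1-O(e^{-m/4})$, every group has fewer than $J$ non-faker victims that are queried on their needles.*

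*Proof.* Write $T=T_0$. We may assume that the algorithm is deterministic and never repeats a query.

**Defining the transcript.** Give each faker a string of $T$ independent $\mathrm{Bernoulli}(1/T)$ bits, and answer its $n$-th query with the $n$-th bit. This leaves the law of the answers unchanged.

At an agent's first answer $1$, called a *hit*, record all of its remaining answer bits. For a non-faker these are zeros. Its later queries then have known answers, and we omit them from the transcript. From now on, "query" means a recorded query. Call the hit *lone* if the remaining bits are all zero. A non-faker's query on its needle is always recorded.

Let $\mathbb P_0$ be the null experiment, in which non-fakers always answer $0$. Its transcript is independent of all secrets. Put

$$\alpha_n=1-\phi+\phi(1-1/T)^n,\qquad h=\frac\phi T(1-1/T)^{T-1}\ge\frac\phi{eT}.$$

Under $\mathbb P_0$, an agent's $n$-th query is a hit with conditional probability $1-\alpha_n/\alpha_{n-1}\le1/T$. It is a lone hit with conditional probability $h/\alpha_{n-1}\le2h$.

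Let $\Lambda_{\ell,k}$ be the likelihood ratio of agent $\ell$'s record when its needle is $k$, relative to $\mathbb P_0$. Direct computation gives

$$\Lambda_{\ell,k}-1=\begin{cases}-(1-\phi)/\alpha_n&\text{if $\ell$ has $n$ queries, including $k$, and no hit},\\ (1-\phi)/h&\text{if $\ell$ had a lone hit on $k$},\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

Each $\Lambda_{\ell,k}$ is a $\mathbb P_0$-martingale that moves only at queries of $\ell$. Products over distinct agents are therefore martingales. Given all needles, the likelihood ratio of the transcript is the product of the victims' ratios.

**Stopping the algorithm.** Write the queries of a group $g$ as $(a_t,z_t,\tau_t)$, and let $v_t$ be the slope of $\tau_t$. We impose two families of conditions on each group. First, for all $a\in\mathcal A$ and $\tau\in\mathcal B$,

$$\Pi_{a,\tau}:=\sum_{t:\,a_t=a,\ \tau_t=\tau}\pi_g(z_t)\le\Gamma^7/s. \tag{4}$$

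Second, for every event $\mathcal E$ of positive probability that specifies $u$ on fewer than $J$ inner agents,

$$\sum_t\pi_g(z_t)\Pr[u(a_t)=v_t\mid\mathcal E]\le W^{-0.04}. \tag{5}$$

In (5), and in similar expressions below, the probability is over a fresh inner secret, with the transcript held fixed.

Under $\mathbb P_0$, each left side has the form $\sum_z\pi_g(z)\varphi(z)$ with $\varphi$ independent of $F$. We apply Lemma 2, using $s^\theta\le\Gamma$ and $S^\theta\le W^{1.0404}$.

- For (4), take $\Phi=1$ and $\mu=\Gamma^5/s$. The resulting bound is at most $\Gamma^7/s$.
- For (5), Lemma 3 allows $\Phi=\Gamma^2S\ge\Gamma|\mathcal B|$ and $\mu=\Gamma^6/s\ge\Gamma T/q^{2m}$. The resulting bound is at most $\Gamma^8W^{1.0404}/s\le W^{-0.04}$.

There are $\exp(O(m\ln^2q))$ conditions, with an implied constant independent of $q$. Each fails with probability at most $\exp(-5\cdot10^{-6}q^{0.005}m)$. For large $q$, they all hold with probability at least $1-e^{-m}$.

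Now fix $F$, and halt the algorithm just before any query that would violate a condition. Then (4) and (5) always hold. Averaged over $F$, the $\mathbb P_0$-probability of halting is at most $e^{-m}$.

**Decomposing the likelihood ratio.** For a target group $g$, let $k_a$ be the needle of victim $a$. Let $n_g$ count its victims that are queried on their needles. Write $\mathbb E'$ for expectation over this group's inner secret and needles, with the transcript fixed, and set

$$Z_g=\mathbb E'\Big[\mathbf 1\{n_g<J\}\prod_{a\in V}\Lambda_{a,k_a}\Big].$$

Given $F$, the needles of different groups are independent. Hence, in the real experiment,

$$\Pr[\text{no halt, and all }n_g<J\mid F]=\mathbb E_0\Big[\mathbf 1\{\text{no halt}\}\prod_gZ_g\Big]. \tag{6}$$

For $\tau$ available to $a$, put $X^\tau_a=\sum_z\pi_g(z)(\Lambda_{a,(z,\tau)}-1)$. For other $\tau$, including $\bot$, put $X^\tau_a=0$. Define $\mathcal M_g$ and $\mathcal R_g$ by

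$$\mathcal M_g=\sum_{B\subseteq\mathcal A,\ 1\le|B|<J}\mathbb E'\prod_{a\in B}X_a^{\tau(a)},\qquad Z_g=1+\mathcal M_g+\mathcal R_g.$$

**Bounding $\mathcal R_g$.** The outer arms of the needles are independent, so
$$1+\mathcal M_g=\mathbb E'\sum_{B\subseteq V,\ |B|<J}\ \prod_{a\in B}(\Lambda_{a,k_a}-1).$$
By (3), only victims queried on their needles contribute. If $n_g<J$, the inner sum equals $\prod_{a\in V}\Lambda_{a,k_a}$. If $n_g\ge J$, each contributing set lies in a $J$-set of such victims, and each $J$-set has $2^J$ subsets.

Let $I_t$ indicate a lone hit at query $t$. By (3), the corresponding factor has absolute value at most $1+I_t/h$. Since $1+I_t/h\ge1$, we obtain

$$|\mathcal R_g|\le2^J\sum_{t_1<\dots<t_J}\Pr[u(a_{t_i})=v_{t_i}\text{ for all }i]\prod_{i=1}^J\pi_g(z_{t_i})\Big(1+\frac{I_{t_i}}h\Big).$$

Expand the probability by the chain rule. Sum over $t_J$ conditionally on the transcript through $t_{J-1}$, then over $t_{J-1}$, and so on. Given the past, $1+I_t/h$ has mean at most $3$. By (5), each summation contributes a factor of at most $3W^{-0.04}$. Thus

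$$\mathbb E_0|\mathcal R_g|\le(6W^{-0.04})^J\le q^{-300m}. \tag{7}$$

**Bounding $\mathcal M_g$.** For $A\subseteq\mathcal A$, $\sigma\in\mathcal B^A$ and $|A|+j<J$, define

$$\mathcal M_j^\sigma=\sum_{|B|=j,\ B\cap A=\emptyset}\mathbb E'\Big[\mathbf 1\{\tau|_A=\sigma\}\prod_{a\in B}X_a^{\tau(a)}\Big].$$

For $j=0$, this is the constant $\Pr[\tau|_A=\sigma]$. For $j\ge1$, it is a martingale starting at zero. It moves only at queries of agents $a\notin A$ in this group. Its increment there is

$$\sum_{\tau\in\mathcal B}(\text{increment of }X^\tau_a)\cdot\mathcal M_{j-1}^{\sigma,a\to\tau},$$

where the superscript extends $\sigma$ by assigning $\tau$ to $a$. The second factor does not move at this query.

Let $M^*_{a,\tau}$ be the maximum of $|\mathcal M_{j-1}^{\sigma,a\to\tau}|$ over time. If the $n$-th query of $a$ is $(z,\tau)$, put $x_n=\pi_g(z)M^*_{a,\tau}$, and let $\Sigma=\sum_nx_n$. By (3), the absolute increment at that query is at most

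- $x_n+\Sigma/T$ if there is no hit;
- $x_n/h+\Sigma$ if there is a hit.

A hit has conditional probability at most $1/T$, and $\Sigma^2\le T\sum_nx_n^2$. So, on every path, the conditional variances at the queries of $a$ sum to at most

$$2\Big(1+\frac1{Th^2}\Big)\sum_nx_n^2+4\Sigma^2\le\frac{21T}{\phi^2}\sum_nx_n^2\le\Gamma T\sum_nx_n^2.$$

Put $\beta=W^{0.935}$. Since $(1-\eta)^{-2m}\le W^{2.02}$, we have $T\max_z\pi_g(z)\le\Gamma^5W^{2.02}/s\le\beta$. Therefore

$$\mathbb E_0(\mathcal M_j^\sigma)^2\le\Gamma\beta\ \mathbb E_0\sum_{a\notin A}\sum_\tau\Pi_{a,\tau}(M^*_{a,\tau})^2. \tag{8}$$

Let $\mathsf V_j(A)=\sum_\sigma\mathbb E_0(\mathcal M_j^\sigma)^2$. For $j\ge2$, combining (8), (4) and Doob's $L^2$ inequality gives

$$\mathsf V_j(A)\le\frac{4\Gamma^8\beta}s\sum_{a\notin A}\mathsf V_{j-1}(A\cup\{a\}).$$

For $j=1$, let $p^*(A)=\max_{\sigma\in\mathcal B^A}\Pr[\tau|_A=\sigma]$. Since $\Pr[\tau(a)=\tau]\le1/S$,
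$$\sum_\sigma\Pr[\tau|_A=\sigma,\ \tau(a)=\tau]^2\le p^*(A\cup\{a\})/S.$$
Also $\sum_\tau\Pi_{a,\tau}\le\beta$. So (8) gives

$$\mathsf V_1(A)\le\frac{\Gamma\beta^2}S\sum_{a\notin A}p^*(A\cup\{a\}).$$

By Lemma 3(c) and the chain rule, the sum of $p^*(\{a_1,\dots,a_j\})$ over ordered tuples of distinct inner agents is at most $\Gamma^j$. Unrolling the recursion yields

$$\mathsf V_j(\emptyset)\le\Big(\frac{4\Gamma^9\beta}s\Big)^{j-1}\frac{\Gamma^2\beta^2}S\le4^{1-j}\,\frac{\Gamma^2\beta^2}S,$$

because $\Gamma^9\beta/s\le W^{-0.146}$. The triangle inequality in $L^2$ now gives

$$\mathbb E_0\mathcal M_g^2\le4\Gamma^2\beta^2/S\le W^2/S. \tag{9}$$

**Combining the groups.** There are at most $sq^m$ target groups. By (2), (7) and (9), for $\ln q\ge100$,

$$\sum_g\mathbb E_0\mathcal M_g^2\le e^{-m},\qquad\sum_g\mathbb E_0|\mathcal R_g|\le e^{-m}.$$

The martingales $\mathcal M_g$ never move simultaneously, so they are orthogonal. With $\mathbb P_0$-probability at least $1-3e^{-m/2}$, each of $(\sum_g\mathcal M_g)^2$, $\sum_g\mathcal M_g^2$ and $\sum_g|\mathcal R_g|$ is therefore at most $e^{-m/2}$. On this event, the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives $\prod_gZ_g\ge1-O(e^{-m/4})$.

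The product is always nonnegative. Averaging (6) over $F$ completes the proof. ∎

### A.2 Main Proof for Proposition 1

Choose the least $m$ with $2^d\ge R^2$. By (2), $m=\Theta(\log R)$ and $\Gamma\ge R^{10}$.

The core instance has $L_0=sq^m|\mathcal A|$ agents. Let $\upsilon$ be its expected fraction of victims. Lemmas 1 and 3 give $\upsilon\ge2^{-D-2}$. The expected fraction of hubs and fakers is at most
$$2^{1-d}\upsilon+2\phi\le10\cdot2^{-d}\upsilon.$$

**Overlaying copies.** Place $G=\lceil1/\upsilon\rceil\le\Gamma$ independent copies of the core instance on the same agents. Each copy has its own arms and relabels the agents by a permutation. Under independent uniform permutations, an agent is a victim in some copy with probability $1-(1-\upsilon)^G\ge1-1/e$. Fix permutations for which the expected fraction of such agents is at least $1-1/e$.

Call an agent corrupted if it is a hub or faker in any copy. Since $G\upsilon\le2$, the expected corrupted fraction is at most $20/R^2$. Each good arm is available to at most one uncorrupted agent.

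**Counting stranded agents.** Lemma 4 applies to each copy, because the other copies are independent of it and can be simulated. So the expected number of uncorrupted agents that are queried on a good arm is at most
$$G\big(Jsq^m+O(e^{-m/4})L_0\big)=o(L_0).$$
The expected number of stranded agents is therefore at least $(1-1/e-o(1))L_0$.

Condition on at most $L_0/R$ agents being corrupted. This event has probability at least $1-20/R$, so (b) and (c) follow.

**Sizes.** All sizes are $e^{O(m)}=R^{O(1)}$. Lemma 3 gives $K_0\le\Gamma^2Sq^{3m}$ and $L_0T_0\ge\Gamma^4Sq^{3m}/2$. Also $T_0\ge\Gamma^2\ge R^3$. Hence $K_0+L_0\le3L_0T_0/\Gamma^2$, which proves (a). ∎

### A.3 Main Proof for Theorem 1

Start from Proposition 1 with $T=T_0$. Add $\lfloor L_0/R\rfloor$ agents that have every arm and always see $0$. Also add one arm of reward $0$ that only they can pull.

Then $L_{\min}=\lfloor L_0/R\rfloor$, so $R\le L/L_{\min}\le3R$. At most $2L_{\min}$ agents are corrupted, and $K+L\le LT/R^2$.

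The new agents provide no information, and each stranded agent has regret $T$. So some instance in the support has $\mathrm{Reg}(T)\ge L_0T/2\ge LT/3$. Finally,
$$\frac{L}{L_{\min}}(C+K+L)\le2LT+\frac{3LT}{R}\le3LT.\qquad∎$$

## B Proof for Theorem 2

**The instance.** Start from Proposition 1 and set

$$M=RL_0K_0,\qquad\gamma=\frac1{RML_0T_0},\qquad n_0=\gamma^{-2},\qquad T=\frac{n_0MT_0}R,\qquad\Delta=\frac\gamma6.$$

Let $\mathsf U$ be the uniform law on $[0,1]$. Let $\nu$ have density $1+\gamma(2y-1)$, so its mean is $1/2+\Delta$. Its distribution function $\psi(y)=y-\gamma y(1-y)$ maps $\nu$ to $\mathsf U$. Both $\psi$ and $\psi^{-1}$ move points by at most $\gamma/4$.

Replace every arm by $M$ copies. For each original agent $\ell$ and each of its original arms $k$, choose an independent uniform *special copy*. If $k$ is good, give the law $\nu$ to the special copy of its uncorrupted agent, or to its first copy if it has no such agent. All other copies have law $\mathsf U$.

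Apply $\psi$ or $\psi^{-1}$ where needed at corrupted agents. We can thereby arrange that every original agent $\ell$ sees $\nu$ on its special copy of $k$ when the bit of $(\ell,k)$ is $1$, and sees $\mathsf U$ otherwise. This corruption is static, with budget $C=\frac32\Delta L_0T/R$.

Add $L_0$ uncorrupted *helpers*. They have every arm, including a new *top* arm that always pays $1$ and that only they can pull. Then $L=2L_0=2L_{\min}$, and

$$K+L\le M(K_0+L_0)\le36\Delta^2L_0T/R^2.$$

Thus $C+(K+L)/\Delta\le2\Delta L_0T/R$. It suffices to prove that the regret, averaged over instances, is at least $\Delta L_0T/6$.

**Limiting the helpers.** If the helpers make more than $\gamma L_0T$ pulls outside the top arm, the regret is at least $2\Delta L_0T$. Modify the algorithm so that they pull the top arm whenever they would exceed this limit.

In the modified run, let $Z$ count the uncorrupted original agents that have a copy with law $\nu$, but pull each such copy at most $n_0$ times. Since $K_0n_0\le T/2$, each has regret at least $\Delta T/2$. Whether or not the modification takes effect, the original run has regret at least $Z\Delta T/2$. It remains to show that $\mathbb EZ\ge L_0/3$.

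**A hybrid experiment.** Condition on the binary instance and on the special copies of the pairs with bit $1$. We make two changes.

First, give the helpers samples from $\mathsf U$ outside the top arm. As $\chi^2(\nu\|\mathsf U)=\gamma^2/3$, the KL divergence between the two transcripts is at most $\gamma^3L_0T=1/R^2$.

Second, call an agent's first $n_0$ samples from a copy its *tape*. Draw the tape of each special copy from $\nu$ even when the bit is $0$. For one such pair, the $\chi^2$-divergence of its $M$ tapes from uniform is
$$\frac{(1+\gamma^2/3)^{n_0}-1}M\le\frac1M.$$
Over all pairs, it is at most $e^{L_0K_0/M}-1=O(1/R)$.

Together, the changes alter $\mathbb EZ$ by $o(L_0)$. A query algorithm can simulate the hybrid exactly. It draws the special copies and tapes itself. It queries $(\ell,k)$ only when $\ell$ pulls its special copy of $k$ for the $(n_0+1)$-st time.

**Counting queries.** Let $\Lambda$ be the likelihood ratio of a tape under $\nu$ against $\mathsf U$. Under either law, $\ln\Lambda$ is a sum of $n_0$ independent terms in $[-2\gamma,2\gamma]$, with total mean in $[-1,1]$. There are $R^{O(1)}$ tapes. By Hoeffding's inequality, with probability $1-o(1)$ they all satisfy $R^{-1/4}\le\Lambda\le R^{1/4}$.

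Condition on such tapes, on the binary instance and on the algorithm's randomness, but no longer on any special copy. The special copies are then independent, with probabilities proportional to $\Lambda$.

Say that an agent *opens* a copy at its $(n_0+1)$-st pull, and reveal at that time whether the copy is special. Each agent opens at most $MT_0/R$ copies. While at least half the copies of an arm are unopened, the next one opened is special with conditional probability at most $2\sqrt R/M$. An agent can open more than half the copies of at most $2T_0/R$ arms. Its number of queries is therefore stochastically dominated by

$$2T_0/R+\mathrm{Bin}\big(MT_0/R,\ 2\sqrt R/M\big).$$

This exceeds $T_0$ with probability at most $2^{-T_0/2}$. Since $T_0\ge R^3$, with probability $1-o(1)$ no agent exceeds $T_0$ queries.

Stop the simulation if some agent would exceed this limit. When it does not stop, every stranded agent is counted by $Z$. Proposition 1(c) gives $\mathbb EZ\ge L_0/2-o(L_0)\ge L_0/3$. ∎

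## C Proof for Theorem 3

The argument follows the epoch analysis of [9, 10].

**The algorithm.** Let $n=\lceil768\Delta^{-2}\ln(3KLT^2)\rceil$. Epoch $j\ge0$ has length $T^j=2^j\lceil Kn/L_{\min}\rceil$. In each round, each agent independently explores each of its arms $k$ with probability $p_k=n/(L_kT^j)$. These probabilities sum to at most one. With the remaining probability, it pulls its default arm, which is arbitrary in epoch $0$.

At the end of an epoch, the agents broadcast their exploration totals. The estimate $\hat\mu_k$ is the combined total for arm $k$, divided by $n$. Each agent's next default is its arm with the largest estimate.

**Estimation error.** Let $C^j$ be the corruption spent in epoch $j$. By Chernoff's bound, the uncorrupted total for arm $k$ is within $n\Delta/16$ of $n\mu_k$, except with probability $2e^{-n\Delta^2/768}$.

For each agent and round, let $I$ indicate exploration of $k$, and let $c\in[0,1]$ be the absolute corruption of that reward. The adversary acts before the pull, so $\exp\big(\sum(I-2p_k)c\big)$ is a supermartingale. Hence $\sum Ic\le2p_kC^j+n\Delta/16$, except with probability $e^{-n\Delta/16}$.

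With probability at least $1-1/(LT)$, all arms and completed epochs therefore satisfy

$$|\hat\mu_k-\mu_k|\le\frac\Delta8+\frac{2C^j}{L_{\min}T^j}.$$

**Regret.** On this event, each new default has gap at most $\Delta/4+4C^j/(L_{\min}T^j)$. A nonzero gap is at least $\Delta$, so the gap is at most $6C^j/(L_{\min}T^j)$. The defaults in epoch $j+1$ thus cost at most $12(L/L_{\min})C^j$.

Epoch $0$ costs at most $(L/L_{\min})Kn+L$. Exploration costs at most $Kn$ per epoch in expectation, and the failure event contributes at most $1$. Summing over the $O(\log T)$ epochs proves the theorem. ∎
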